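\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Capacity of Multi-Object Tracking at Constant Velocity, and an Efficient Tracker that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many scans are needed to recover a dense population of moving objects, and attains this number in polynomial time. The objects form a Poisson population in a cube of $\R^d$. They move at constant velocities drawn uniformly from a range $V$, without process noise, births or deaths. They are observed through the standard measurement model with Gaussian noise, for any fixed positive object density, detection probability and clutter intensity. We let $V\to\infty$, with the cube much wider than the distance travelled and of width polynomial in $V$. There is then a sharp threshold at $T_*=(d\log V)/C$ scans, where $C$ is the information per object carried by one scan. Below $T_*$, even the exact Bayes filter recovers a vanishing fraction of the objects. Above $T_*$, a randomized batch tracker that sweeps in from an edge of the scene recovers almost all of them. Its cost is within logarithmic factors of the size of one gated association matrix.
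\end{abstract}

\section{Introduction}

A multi-object tracker must reconstruct trajectories from scans in which detections are anonymous, some objects are missed, and clutter is present \cite{BSF,Mahler}. Under the standard model, the generalized labeled multi-Bernoulli (GLMB) filter solves this problem exactly \cite{VV13}, but it has too many components to be computed.

Vo, Vo and Hoang \cite{VVH} made the filter practical by selecting components with a Gibbs sampler at every scan. Later work has reduced the cost of a sample \cite{Shim} and extended sampling to the multi-scan posterior \cite{VV19,VV26}. The guarantees in these papers concern the convergence of Markov chains. They leave open two questions that underlie the search for efficient implementations. In which scenes can the exact filter find the objects? Can a polynomial-time algorithm find them in all of those scenes?

For two scans, association is a matching problem, and recovery thresholds are known in several models \cite{Chertkov,Ding,KNW}. For three or more scans, the existing evidence points to a computational obstacle. The optimal assignment problem is NP-hard \cite{Poore}. Statistical physics predicts, for a random hypergraph model of multi-scan association, a phase in which recovery is possible but intractable \cite{ATSZ}. Low-degree barriers are known for matching several high-dimensional point sets \cite{EGV}.

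In this paper we answer both questions for a dense population of constant-velocity objects, in the limit of a wide velocity range and a scene much wider still. We identify a single-scan quantity $C$, the \emph{capacity}, and prove that the Bayes error drops from its maximum to zero at $T_*=(d\log V)/C$ scans. We then give a polynomial-time tracker with the same threshold, so there is no intractable phase. The capacity is strictly larger than the information obtained by treating other objects as clutter, so attaining it requires joint inference. To our knowledge, neither the threshold nor its efficient attainability was previously known.

The tracker proceeds through space instead of time. Once an object is resolved, it explains some measurements in every scan, which makes the objects that cross its path easier to resolve. The key step is a geometric lemma showing that this process never stalls: some group of unresolved trajectories always collects nearly $C$ nats per scan.

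Several ingredients have precedents. Scoring straight-line candidates is the basis of Hough transform track initiation \cite{Hough}, and subtracting resolved particles is used in velocimetry \cite{STB}. A decoding wave that reaches the optimal threshold is known in coding theory as threshold saturation \cite{KRU}. The closest work in method is on spatially coupled group testing \cite{GT1,GT2}. There the coupling is engineered into a random design, whereas here it has to be found in the given kinematics. Our converse is an all-or-nothing statement in the sense of \cite{RXZ}. It uses the principle that a code operating at capacity has nearly independent outputs \cite{SV}.

Section \ref{sec:bg} describes the model. Section \ref{sec:main} states the main result and presents the tracker, and Section \ref{sec:an} gives the analysis. Section \ref{sec:con} concludes. Supporting results are proved in the Appendix.

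\section{Background}\label{sec:bg}

Throughout, $|\cdot|$ denotes the maximum norm of a vector or the cardinality of a set, logarithms are natural, and $g$ is the standard Gaussian density on $\R^d$. We write $Z_{1:T}$ for $Z_1,\dots,Z_T$. The unit of length is the standard deviation of the measurement noise, and the unit of time is the scan period.

\subsection{Multi-object system model}

Fix a dimension $d\ge1$, an object density $\rho>0$, a detection probability $P_D\in(0,1]$ and a clutter intensity $\kappa>0$. Put $\lambda=\kappa+P_D\rho$.

A \emph{trajectory} is a pair $a=(x,v)\in\R^d\times\R^d$, with position $a(t)=x+tv$ at time $t$. The population $X$ is a Poisson random finite set of trajectories with intensity $\rho V^{-d}$ on
\[
\Omega=[0,W)^d\times[0,V)^d .
\]
Its expected size is $N=\rho W^d$. Any other cube of velocities reduces to this one by a change of frame.

At each time $t\ge1$, each object $b\in X$ is detected with probability $P_D$, and then yields a measurement with density $g(\cdot-b(t))$. The scan $Z_t$ is the union of these measurements and Poisson clutter of intensity $\kappa$ on $\R^d$. Detections, noises and clutter are mutually independent. With labels attached to the objects, this is an instance of the model solved by the GLMB filter \cite{VV13}.

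Given a finite set $Y$ of object positions and a Poisson background of intensity $\beta(\cdot)$, the density of a scan $Z$ relative to the background alone is
\begin{equation}\label{eq:lik}
\Lambda_\beta(Y)=\sum_\theta\prod_{y\in Y}\psi_y(\theta(y)).
\end{equation}
Here $\psi_y(\varnothing)=1-P_D$ and $\psi_y(z)=P_Dg(z-y)/\beta(z)$. The sum is over the maps $\theta:Y\to Z\cup\{\varnothing\}$ that use each measurement at most once.

All limits are taken as
\begin{equation}\label{eq:regime}
V\to\infty,\qquad \frac{W}{V\log V}\to\infty,\qquad W\le V^A,
\end{equation}
where $A>1$ is an arbitrary constant. Thus an object may pass many others between scans. After its first detection its gate contains about $\lambda V^d$ measurements, so a gated association matrix has order $NV^d$ entries.

\subsection{Performance measure}

Over a window of $T$ scans, the distance between trajectories is
\[
\|a-b\|=\max_{0\le t\le T}|a(t)-b(t)|.
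\]
The first-order optimal sub-pattern assignment (OSPA) distance \cite{OSPA} with cutoff $c$ is computed from the best one-to-one matching of the smaller of two sets into the larger. Each matched pair costs $\min(c,\|a-b\|)$, each unmatched element costs $c$, and the total is divided by the larger cardinality.

\subsection{Standard facts}

We write $\KL$ for relative entropy and $I$ for mutual information. We use their chain rules, the data processing inequality, and the following facts \cite{PW,LP}.

(F1) Relative entropies on increasing $\sigma$-fields converge to the relative entropy on the $\sigma$-field that they generate.

(F2) For $P$-integrable $G$, $\KL(P\|Q)\ge\E_PG-\log\E_Qe^G$. For an event $E$, $\KL(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

(F3) (Mecke's formula.) For a Poisson process $Y$ of intensity $\mu$ and integrable $G$,
\[
\E\sum_{y\in Y}G(y,Y\setminus\{y\})=\int\E\, G(y,Y)\,\mu(dy).
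\]

\section{Tracking at capacity}\label{sec:main}

Subsection \ref{ss:cap} defines the capacity and states the main result. Subsections \ref{ss:sched} and \ref{ss:tests} describe the order in which trajectories are examined and the tests applied to them. Subsection \ref{ss:alg} assembles the tracker.

\subsection{Capacity and threshold}\label{ss:cap}

Consider one scan of a stationary Poisson population of density $\rho$ on $\R^d$. Reveal the position of each object independently with probability $u$, without revealing which measurement it produced. Call the pair (revealed positions, measurements) a \emph{view}, and let $Q_u$ be its law. Let $Q_u^+$ be its law when one more unrevealed object is placed at the origin. Define
\begin{equation}\label{eq:C}
D(u)=\KL(Q_u^+\|Q_u),\qquad C=\int_0^1D(u)\,du .
\end{equation}
For comparison, let $B(\beta)$ be the relative entropy for adding one object to pure Poisson clutter of constant intensity $\beta$. Explicitly, $B(\beta)=\E[L\log L]$, where $L=1-P_D+(P_D/\beta)\sum_zg(z)$ and the sum is over the clutter.

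\begin{proposition}\label{prop:C}
The function $D$ is non-decreasing and bounded by $B(\kappa)$. Moreover,
\[
0<B(\lambda)=D(0)<C\le\int_0^1B(\lambda-uP_D\rho)\,du,
\]
and $B(\beta)\le\log\big(1+P_D^2(4\pi)^{-d/2}/\beta\big)$.
\end{proposition}

The Appendix contains the proof. Note that $B(\lambda)$ is the information per scan obtained when all other objects are treated as clutter. Now set
\[
T_*=\frac{d\log V}{C}.
\]

\begin{theorem}\label{thm}
Fix $\tau>0$, let $T=\lceil\tau T_*\rceil$, and take the limit \eqref{eq:regime} in the model of Section \ref{sec:bg}.

(i) Let $\tau>1$ and $\delta>0$. With constants depending only on the fixed parameters, Algorithm 1 below uses $NV^d(\log V)^{O(1)}$ expected arithmetic operations. With probability tending to one, all but $o(N)$ elements of $X$ and of its output $\hat X$ can be paired one-to-one at distance at most $\delta$.

(ii) Let $\tau<1$ and fix $K\ge1$. Consider any rule, possibly randomized and of unlimited cost, that maps $Z_{1:T}$ to $H$ lists of at most $KN$ trajectories each, where $\log H=o(N\log V)$. Say that a list covers an object if one of its elements is within distance $T^2$ of it. Then the largest number of objects covered by one of the lists has expectation $o(N)$.
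\end{theorem}

\begin{corollary}
In the setting of Theorem \ref{thm}, for each fixed cutoff $c$, the minimum expected OSPA error over all estimators tends to $c$ if $\tau<1$ and to $0$ if $\tau>1$. In the latter case Algorithm 1 has expected error at most $\delta+o(1)$.
\end{corollary}

\textbf{Proof}: For $\tau>1$, use (i) and the fact that $\delta$ is arbitrary. For $\tau<1$, an estimate $\hat X$ covering $n$ objects has error at least $c(1-n/\max(|X|,|\hat X|))$. When $|\hat X|\le KN$, the ratio tends to zero in probability by (ii). Otherwise it is at most $|X|/(KN)$. Now let $K\to\infty$. $\square$

\begin{remark}
The track means of a $\delta$-GLMB component form a list of trajectories. By (ii), at any fixed fraction $\tau<1$ of the threshold, a truncation to $V^{o(N)}$ components with $O(N)$ tracks each has no component that locates a non-vanishing fraction of the objects. This holds whether the components are selected by Gibbs sampling, by ranked assignment or otherwise. It is the reason for collecting all $T$ scans before making decisions.
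\end{remark}

\subsection{Sweep schedule}\label{ss:sched}

Divide the trajectories into $m$ \emph{classes} by their first velocity coordinate: class $j$ has $v_1\in[(j-1)V/m,\,jV/m)$. Put $w=VT/m$. A \emph{block} consists of the trajectories of one class in $\Omega$ with $x_1\in[nw,(n+1)w)$, for an integer $n\ge0$.

The blocks of each class are processed from left to right. The \emph{front} $F_j$ is the left end of the next block of class $j$, with $F_j=\infty$ when the class is finished. Define
\begin{align*}
y_j(t)&=F_j+t(j-1)V/m,\\
S_j(t)&=\{i:\ |i-j|\ge2,\ y_i(t)\ge y_j(t)+3w\},
\end{align*}
and $u_j(t)=|S_j(t)|/m$.

At time $t\le T$, a trajectory $a$ in the next block of class $j$ has first coordinate below $y_j(t)+2w$. An unprocessed trajectory of class $i$ has first coordinate at least $y_i(t)$. Hence:

(S) \emph{Every object of $X$ with class in $S_j(t)$ that lies within $w$ of $a(t)$ at time $t$ belongs to a processed block.}

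If the earlier blocks were resolved correctly, a fraction $u_j(t)$ of the objects around $a(t)$ is therefore known. Scan $t$ is then worth $D(u_j(t))$ nats to $a$. The next lemma shows that a good block is available wherever the fronts stand. Its pairwise count of crossings is the device used for thin rectangles by C\'ordoba \cite{Cordoba}.

\begin{lemma}\label{lem:front}
For every $\eta>0$ there is an $m$ such that, for all $T\ge m$ and all fronts with at least one class unfinished, some unfinished class $j$ satisfies
\begin{equation}\label{eq:front}
\frac1T\sum_{t=1}^TD(u_j(t))\ge C-\eta .
\end{equation}
\end{lemma}

\textbf{Proof}: At time $t$, sort the classes by decreasing $y_i(t)$, and let $n_j(t)$ be the number that precede $j$. If $q$ classes are unfinished, their values $n_j(t)$ are $m-q,\dots,m-1$ in some order.

For unfinished $j$, let $e_j(t)$ count the $i\ne j$ with $|y_i(t)-y_j(t)|<3w$. Then $|S_j(t)|\ge n_j(t)-2-e_j(t)$. For unfinished $i$, the difference $y_i-y_j$ has slope $(i-j)V/m$, so $i$ is counted at no more than $6T/|i-j|+1$ times. Consequently
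\[
\frac1T\sum_te_j(t)\le12(1+\log m)+1 .
\]
By Markov's inequality, $|S_j(t)|\ge n_j(t)-\sqrt m$ except at a fraction $O(m^{-1/2}\log m)$ of the times.

Put $D(u)=0$ for $u<0$. Up to an error $O(m^{-1/2}\log m)$, the average of the left side of \eqref{eq:front} over unfinished $j$ is at least
\[
\frac1q\sum_{n=m-q}^{m-1}D\Big(\frac{n-\sqrt m}{m}\Big)
\ge\frac1m\sum_{n=0}^{m-1}D\Big(\frac{n-\sqrt m}{m}\Big),
\]
by monotonicity. The right side is at least $C-D(1)(\sqrt m+1)/m$. It remains to take $m$ large. $\square$

\subsection{Testing a trajectory}\label{ss:tests}

Let $\tau>1$. Put $\eta=C(1-1/\tau)/9$, and take $m$ from Lemma \ref{lem:front}. Since $T\ge\tau T_*$,
\begin{equation}\label{eq:budget}
e^{-(C-8\eta)T}\le V^{-d}e^{-\eta T}.
\end{equation}

\emph{Padding.} The tracker simulates an independent population with the same density and velocity law, starting in $[-W,2W)^d\setminus[0,W)^d$. It adds their detections to the scans. The simulated trajectories are known to it, and the padded scene is homogeneous wherever it will look.

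\emph{Candidates.} A \emph{candidate} is a trajectory in $\Omega$ with $x\in T^{-1}\mathbb Z^d$ and $v\in T^{-2}\mathbb Z^d$. There are $O(NV^dT^{3d})$ of them. Rounding $b\in\Omega$ down gives a candidate $b^\circ$ with $\|b-b^\circ\|\le2/T$.

\emph{Score test.} Partition a large cube about the origin into small cubes. Record the numbers of revealed positions and of measurements in each, truncated at a large integer. By (F1), this finite summary retains as much of $D(u)$ as we wish. Mix its likelihood ratio with a small multiple of the constant $1$, and take the logarithm. For each $u\in\{0,1/m,\dots,1\}$, this gives a finite table $f_u$ of real values with
\[
\E_{Q_u}e^{f_u}\le1,\qquad \E_{Q_u^+}f_u\ge D(u)-\eta .
\]

Let $f_u^+$ and $f_u^-$ be the largest and smallest values of $f_u$ obtainable by moving each revealed position by at most $\delta$. They equal $f_u$ unless a revealed position is within $\delta$ of a face of the partition. After decreasing $\delta$ if necessary, we have $\delta\le1$ and
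\begin{equation}\label{eq:env}
\E_{Q_u}e^{f_u^+}\le e^\eta,\qquad \E_{Q_u^+}f_u^-\ge D(u)-2\eta .
\end{equation}
All these functions depend only on the part of the view within a constant radius $R\ge1$.

For a candidate $a$ in the current block, of class $j$, form a view at each time $t$ as follows. Take the padded scan. Reveal the positions of the simulated objects and accepted candidates whose class is in $S_j(t)$. Shift $a(t)$ to the origin. The \emph{score} of $a$ is the sum over $t$ of $f_{u_j(t)}$ at this view. The candidate passes if its score is at least $(C-6\eta)T$.

\emph{Hit test.} The score will reject candidates far from every object. A second test, which does not depend on earlier decisions, supplies accuracy. Let $\hat h(a)$ be the fraction of padded scans with a measurement within distance $1$ of $a(t)$. If an object at offset $y$ is added to a stationary scene, the probability of such a hit is
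\[
h(y)=1-e^{-2^d\lambda}\Big(1-P_D\int_{|z|\le1}g(z-y)\,dz\Big).
\]
This function is continuous and strictly decreasing in each $|y_i|$. Hence
\[
\epsilon=\tfrac1{15}\Big(h(0)-\sup_{|y|\ge\delta/2}h(y)\Big)>0 .
\]
The candidate passes if $\hat h(a)\ge h(0)-3\epsilon/2$.

Write $\bar h(a,b)=T^{-1}\sum_th(b(t)-a(t))$. An affine function on $[0,T]$ keeps at least half its maximum modulus on an interval of length $T/4$. This interval contains at least $T/5$ scans when $T$ is large. Therefore
\begin{equation}\label{eq:hit}
\begin{aligned}
\|a-b\|>\delta&\ \Longrightarrow\ \bar h(a,b)\le h(0)-3\epsilon,\\
\|a-b\|\le2/T&\ \Longrightarrow\ \bar h(a,b)=h(0)-o(1).
\end{aligned}
\end{equation}

\subsection{Implementation}\label{ss:alg}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1. Sweep}

\noindent input: $Z_{1:T}$;\quad output: $\hat X$
\smallskip\hrule\smallskip
\noindent pad the scans;\quad $\hat X:=\emptyset$;\quad $F_{1:m}:=0$;

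\noindent\textsf{while} some class is unfinished

\noindent\quad pick an unfinished $j$ maximizing $\sum_tD(u_j(t))$;

\noindent\quad\textsf{for} each candidate $a$ in the next block of class $j$

\noindent\qquad\textsf{if} $a$ passes both tests and no element of $\hat X$

\noindent\qquad\quad is within $2\delta$ of $a$, accept $a$ into $\hat X$;

\noindent\quad\textsf{end}

\noindent\quad $F_j:=F_j+w$;\quad \textsf{if} $F_j\ge W$, set $F_j:=\infty$;

\noindent\textsf{end}
\smallskip\hrule\medskip

The schedule does not depend on the data, and every block satisfies \eqref{eq:front} when it is processed. Each candidate is examined once. It requires $O(T)$ counts of points in boxes, and $T$ insertions if it is accepted. Dynamic range trees perform each of these in polylogarithmic time, which gives the cost stated in Theorem \ref{thm}. Since $V\le W$, the cost is also at most quadratic in $N$, up to logarithmic factors.

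\begin{remark}
For a finite revealed set $Y$, the likelihood ratio for one more object at $y$ is, by \eqref{eq:lik},
\[
1-P_D+\sum_{z\in Z}\Pr(z\text{ is unassigned})\,\frac{P_D\,g(z-y)}{\beta(z)} .
\]
The probability refers to the single-scan association distribution of $Y$, which is of the kind sampled in \cite{VVH}. The tables $f_u$ are finite substitutes for the logarithm of this ratio. In this sense, single-scan association suffices for optimal multi-scan tracking, provided it is applied in the right order.
\end{remark}

\section{Performance analysis}\label{sec:an}

\subsection{Above the threshold}\label{ss:up}

Some decisions will be wrong, and later scores rely on them. We show that errors originate at rare candidates, defined without reference to earlier decisions, and that they cannot spread.

For the analysis, extend the padding to all of $\R^d$, which makes the population stationary. Then delete every object with a noise vector of norm above $T/2$ in some scan. The expected number of such objects that start in $[-W,2W)^d$, or place a measurement there, is at most $V^{O(1)}e^{-T^2/8}=o(1)$. The remaining objects that start outside this cube are too far away to affect any test. So with probability $1-o(1)$, these changes affect neither $X$ nor the run of the algorithm.

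Put $r=T^3$. A \emph{neighbor} of a candidate is a real or simulated object within distance $r$ of it. A \emph{border} candidate is one within distance $r$ of some trajectory outside its block.

The \emph{ideal view} of a candidate at time $t$ is formed as in the score test, but reveals exactly the real and simulated objects with class in $S_j(t)$. Summing $f^+_{u_j(t)}$ or $f^-_{u_j(t)}$ over the ideal views gives the \emph{upper} or \emph{lower score}. A candidate $a$ is \emph{bad} in any of the following cases.

\begin{itemize}
\item[B1.] It has at least two neighbors.
\item[B2.] It has exactly one neighbor $b$, and $|\hat h(a)-\bar h(a,b)|\ge\epsilon$.
\item[B3.] It is a border candidate and has a neighbor.
\item[B4.] It has no neighbor, and its upper score is at least $(C-7\eta)T$.
\item[B5.] It has exactly one neighbor, at distance at most $2/T$, and its lower score is at most $(C-5\eta)T$.
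\end{itemize}

From \eqref{eq:hit} we obtain the following localization property.

(L) \emph{Let $b\in X$, and suppose that no candidate within $r$ of $b$ satisfies B1 or B2. Then $b^\circ$ passes the hit test, and every candidate within $r$ of $b$ that passes it is within $\delta$ of $b$.}

\begin{lemma}\label{lem:bad}
There is a constant $\alpha\in(0,1/2]$ with the following property. Put $\pi(a)=V^{-d+1/2}$ for border candidates and $\pi(a)=V^{-d-\alpha}$ for the others. For each fixed $k$ and all large $V$, any candidates $a_{1:k}$ at mutual distances above $T^5$ satisfy
\[
\Pr(a_1,\dots,a_k\text{ are all bad})\le\prod_{i=1}^k\pi(a_i).
\]
In addition, for any fixed $\tau>0$ and $\delta\in(0,1]$, there is an $\alpha'>0$ such that, for large $V$, each candidate satisfies B1 or B2 with probability at most $V^{-d-\alpha'}$.
\end{lemma}

This lemma is proved in the Appendix.

\textbf{Proof of Theorem \ref{thm}(i)}:

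\emph{Step 1: bad candidates are scattered.} Fix a candidate $a$. At most $V^{d+o(1)}$ candidates come within $3r$ of $a$ at some scan.

At most $V^{d-1+o(1)}$ of them are border candidates. Indeed, a border candidate has a coordinate of $x$ or $v$ within $2r$ of an endpoint of its block's range. For a given scan $t\ge1$ we also have $|x+tv-a(t)|\le3r$, and $tV\le mw$. In either case one coordinate of $v$ is thus confined to $O(m)$ intervals of length $O(r)$.

The sum of $\pi$ over these candidates is therefore at most $V^{-\alpha+o(1)}$. There are $V^{O(1)}$ choices of $a$. By Lemma \ref{lem:bad} and a union bound, for a large enough constant $k$ the following holds with probability $1-o(1)$.

(E) \emph{No candidate is approached within $3r$, at scan times, by $k$ bad candidates at mutual distances above $T^5$.}

\emph{Step 2: errors do not spread.} Assume (E). Call $b\in X$ \emph{good} if no bad candidate is within $r$ of it. Call a trajectory \emph{suspect} if it is within $2r$ of a bad candidate. Every object of $X$ is good or suspect. By B1 and B3, a candidate within $r$ of a good object lies in the block of that object and has no other neighbor.

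We prove the following by induction on the blocks. \emph{Each good object in a processed block has exactly one accepted candidate within $r$, called its partner, and this partner is within $\delta$. Every other accepted candidate is suspect.}

Let $a$ belong to the current block, of class $j$. Call a time $t$ \emph{corrupted} if a suspect trajectory with class in $S_j(t)$ is within $R+1$ of $a(t)$ at time $t$. At any other time, (S) and the induction hypothesis show that the relevant part of the computed view arises from the ideal view by moving revealed positions by at most $\delta$. The corresponding term of the score thus lies between the ideal values of $f^-_{u_j(t)}$ and $f^+_{u_j(t)}$.

At each corrupted time $t$, some bad candidate is within $3r$ of $a(t)$. Its velocity differs from that of $a$ by at least $V/(2m)$, because $S_j(t)$ excludes classes $j-1$, $j$ and $j+1$. Among these bad candidates choose a maximal family at mutual distances above $T^5$. By (E) it has fewer than $k$ members. At each corrupted time, some member is within $T^5+3r$ of $a(t)$. Because of the velocity difference, each member is that close at no more than one scan.

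Hence fewer than $k$ times are corrupted. They alter the score by $O(1)$, which is less than $\eta T$. It follows that a candidate that is not bad and has no neighbor fails the score test.

If $b$ is a good object in the current block, then $b^\circ$ passes the score test because B5 fails, and passes the hit test by (L). So either $b^\circ$ or an earlier candidate within $2\delta$ of it is accepted. By (L), all accepted candidates within $r$ of $b$ are within $\delta$ of $b$. They are then within $2\delta$ of each other, so there is only one.

Any other accepted candidate is bad or has a neighbor that is not a good object of $X$. If that neighbor is simulated, the candidate satisfies B3. If it is real, it is within $r$ of a bad candidate. In each case the accepted candidate is suspect. This completes the induction.

\emph{Step 3: counting.} Border candidates form a fraction at most $V^{-1+o(1)}$ of all candidates. By Lemma \ref{lem:bad} with $k=1$, the expected number of bad candidates is at most $NV^{-\alpha+o(1)}$. Each has $V^{o(1)}$ candidates within $2r$.

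The number of neighbors of a candidate is Poisson with mean at most $V^{-d+o(1)}$. So with probability $1-o(1)$, no candidate has more than $T$ neighbors. Markov's inequality now shows that, with probability $1-o(1)$, there are $o(N)$ suspect candidates and $o(N)$ objects that are not good. All remaining objects and accepted candidates are paired by Step 2. $\square$

\subsection{Below the threshold}

By part (i), the first $T_*$ scans deliver essentially all the information that they can hold. They must therefore be nearly independent of one another. On the other hand, locating a fraction of the objects early would allow later scans to be predicted. To make this precise we need the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:info}
Uniformly for $1\le t\le2T_*$,
\[
I(X;Z_t)=(C+o(1))N .
\]
\end{lemma}

\textbf{Proof of Theorem \ref{thm}(ii)}:

\emph{Step 1: the scans are nearly independent.} Fix $\nu\in(0,1/2)$ and let $T'=\lceil(1+\nu)T_*\rceil$. Apply part (i) to $T'$ scans with $\delta=1$. With probability $1-o(1)$, the output has at most $2N$ elements and is within distance $1$ of at least $(1-\nu)N$ objects.

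If $X$ were independent of an output of that size, the number of such objects would be conditionally Poisson with mean $O(NV^{-d})$. The same event would then have probability at most $\exp(-(1-\nu-o(1))Nd\log V)$. By (F2) and data processing,
\[
I(X;Z_{1:T'})\ge(1-\nu-o(1))NCT_* .
\]
The scans are independent given $X$, so the chain rule gives
\[
I(X;Z_{1:T'})=\sum_{t\le T'}\big[I(X;Z_t)-I(Z_{1:t-1};Z_t)\big].
\]
Together with Lemma \ref{lem:info}, this yields
\begin{equation}\label{eq:indep}
\sum_{t\le T_*}I(Z_{1:t-1};Z_t)\le(2\nu+o(1))NCT_* .
\end{equation}

Let $J$ be the index of the first list that covers the most objects. Let $U$ comprise the randomness of the rule and an independent padding of the first $T$ scans. Put $\Xi=(U,Z_{1:T},J)$. For $t>T$,
\[
I(\Xi;Z_t)\le I(Z_{1:t-1};Z_t)+I(J;Z_t\mid U,Z_{1:t-1}).
\]
The last terms sum to at most $\log H$. Since $\nu$ in \eqref{eq:indep} is arbitrary,
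\begin{equation}\label{eq:small}
\sum_{T<t\le T_*}I(\Xi;Z_t)=o(NT_*).
\end{equation}

\emph{Step 2: refining a list.} Suppose that, along a subsequence, list $J$ covers at least $\gamma N$ objects in expectation, where $\gamma>0$. Fix a small $\delta$, to be specified below. Replace each element of the list by the first candidate within $r/2$ of it that passes the hit test, and drop the element if there is none.

By the last assertion of Lemma \ref{lem:bad} and the count in Step 3 above, the hypothesis of (L) fails for $o(N)$ objects with probability $1-o(1)$. It also fails for $o(N)$ objects in expectation, since $\E|X|^2=O(N^2)$. Hence the refined list is within $\delta$ of at least $(\gamma-o(1))N$ objects in expectation.

Fix $t\in(T,T_*]$. Extrapolated to time $t$, these errors are at most $\delta'=3\delta/\tau$. Round the positions of the refined list at time $t$ to the lattice $\delta'\mathbb Z^d$, and call the resulting set $S$. It is a function of $\Xi$, it has at most $KN$ points, and it is within $2\delta'$ of each of those objects at time $t$.

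\emph{Step 3: predicting a later scan.} Choose a Schwartz function $\phi\ge0$ with compactly supported Fourier transform, such that
\[
\phi(y)\ge1\ \text{ for }|y|\le2\delta',\qquad \int\phi\le c_d(\delta')^d,
\]
where $c_d$ depends only on $d$. A dilation of the square of a fixed band-limited function will do. Dividing the Fourier transform of $\phi$ by that of $g$ gives a real Schwartz function $\chi$ with $g*\chi=\phi$.

Put $\Psi(z)=\sum_{s\in S}\chi(z-s)$. Since $S$ lies in a fixed lattice, $|\Psi|\le c_1$ and $\int\Psi^2\le c_2N$, where $c_1$ and $c_2$ do not depend on $S$, $t$ or $V$.

The object positions at time $t$ are Poisson with an intensity $\rho_t\le\rho$. So $Z_t$ is Poisson with intensity $\lambda_t=\kappa+P_D\,g*\rho_t\le\lambda$. Define
\[
G=\sum_{z\in Z_t}\Psi(z)-\int\Psi\lambda_t .
\]
Given $X$, the scan $Z_t$ is independent of $\Xi$. Thus
\begin{align*}
\E G&=P_D\,\E\sum_{s\in S}\Big[\sum_{b\in X}\phi(b(t)-s)-\int\phi(\cdot-s)\rho_t\Big]\\
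&\ge P_D\big(\gamma-o(1)-K\rho c_d(\delta')^d\big)N .
\end{align*}
Choose $\delta$ so that this is at least $P_D\gamma N/2$ for large $V$.

Under the product of the laws of $\Xi$ and $Z_t$, for $0<\sigma\le1/c_1$,
\[
\E e^{\sigma G}=\E\exp\int(e^{\sigma\Psi}-1-\sigma\Psi)\lambda_t\le e^{\sigma^2\lambda c_2N}.
\]
By (F2), $I(\Xi;Z_t)\ge(\sigma P_D\gamma/2-\sigma^2\lambda c_2)N$. For a small fixed $\sigma$, this is a positive constant times $N$. It holds for each of the $(1-\tau)T_*-O(1)$ values of $t$, which contradicts \eqref{eq:small}. $\square$

\section{Conclusions}\label{sec:con}

For a dense constant-velocity population in the regime \eqref{eq:regime}, one single-scan quantity governs both what the Bayes filter can achieve and what can be achieved efficiently. Almost no object can be located before $(d\log V)/C$ scans, and almost every object can be located in polynomial time afterwards.

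The result is asymptotic. The tables and the number of classes are constants that we have not bounded explicitly, and no numerical performance is claimed. Extensions to process noise and to continuing births and deaths remain open. The sweep also needs an edge from which to start. Whether a periodic scene has an intractable phase between $(d\log V)/C$ and $(d\log V)/D(0)$ scans, analogous to the one predicted in \cite{ATSZ}, is a further open question.

\section{Appendix: Mathematical Proofs}

\textbf{Proof of Proposition \ref{prop:C}}: A view with smaller $u$ is obtained from one with larger $u$ by forgetting revealed positions at random. So $D$ is non-decreasing by data processing.

Under $Q_u$, the clutter and the detections of unrevealed objects form a Poisson process of intensity $\lambda-uP_D\rho\ge\kappa$. The rest of the view is added independently, in the same way under both hypotheses. Hence $D(u)\le B(\lambda-uP_D\rho)\le B(\kappa)$. Also $D(0)=B(\lambda)$, which is positive because $L$ is not constant. Jensen's inequality gives $B(\beta)\le\log\E L^2$, and $\E L^2=1+(P_D^2/\beta)\int g^2$, with $\int g^2=(4\pi)^{-d/2}$.

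It remains to show that $D(u)>D(0)$ for $u>0$. Otherwise, by the chain rule, the conditional law of the revealed set given the scan $Z$ would be the same under $Q_u^+$ as under $Q_u$. Under $Q_u$, the conditional mean number of revealed positions in a unit cube $E$ is
\[
u(1-P_D)\rho+\frac{uP_D\rho}{\lambda}\sum_{z\in Z}(g*1_E)(z).
\]
This expression has a strictly larger mean under $Q_u^+$ than under $Q_u$. But the revealed set has the same law under both, a contradiction. $\square$

\medskip
\textbf{Proof of Lemma \ref{lem:bad}}: The $r$-neighborhoods of $a_{1:k}$ are disjoint. The numbers of neighbors are therefore independent Poisson variables with means at most $V^{-d+o(1)}$. Thus having one neighbor costs a factor at most $V^{-d+o(1)}$, and having two or more costs at most $V^{-2d+o(1)}$. We condition on the trajectories of all the neighbors and bound the probability of the remaining requirements.

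Two trajectories that are within $s$ of each other at two different scans are at distance at most $s(1+2T)$. So two of the $a_i$ are within $3r$ of each other at no more than one scan. Discard these scans, of which there are at most $k^2$. Call each remaining pair $(i,t)$ a \emph{window}.

An object \emph{touches} the window $(i,t)$ if it is within $T$ of $a_i(t)$ at time $t$. Since noises are at most $T/2$, only such objects affect the view within radius $R$. By the preceding observation and the choice of discarded scans:
\begin{itemize}
\item a neighbor of $a_i$ touches no window of another $a_{i'}$;
\item any other object touches at most one window of each $a_i$;
\item no object touches two windows at the same scan.
\end{itemize}

Touching two given windows at different scans confines $(x,v)$ to a set of volume at most $(2T)^{2d}$. So the number of non-neighbors that touch more than one window is Poisson with mean at most $V^{-d+o(1)}$. Except with probability $V^{-3kd+o(1)}$, there are fewer than $3k$ of them. In that case, removing them and dropping the discarded scans changes each upper score, lower score and number of hits by $O(1)$.

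After this removal, the non-neighbors and the clutter contribute independently to different windows, since they come from disjoint parts of Poisson processes. Their contribution to one window is a stationary view of law $Q_u$, with the appropriate $u$, conditioned on the absence of certain objects. These are the neighbors, the objects touching several windows, and the objects deleted for large noise, so far as they affect the window. Their expected number is at most $V^{-d+o(1)}$. Hence the joint law of these contributions has density at most
\[
\exp(kTV^{-d+o(1)})\le2
\]
relative to a product of laws $Q_u$. At the cost of a factor $2$, we may use that product law.

A neighbor of $a_i$ belongs to the class of $a_i$ or to an adjacent class, so it is never revealed. It only adds its detections, independently across scans. We can now bound each case.

If $a_i$ has no neighbor, Markov's inequality applied to the exponential of its upper score, together with \eqref{eq:env} and \eqref{eq:budget}, bounds the probability of B4 by
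\[
O(1)\,e^{\eta T}e^{-(C-7\eta)T}\le O(1)\,V^{-d}e^{-\eta T}.
\]

If $a_i$ has one neighbor $b$, its hit fraction has mean $\bar h(a_i,b)+o(1)$. If also $\|a_i-b\|\le2/T$, each of its views is within $o(1)$ of $Q_u^+$ in total variation. By \eqref{eq:front} and \eqref{eq:env}, its lower score then has mean at least $(C-3\eta-o(1))T$. Both statistics are sums of independent bounded terms. Hoeffding's inequality bounds the probability of B2 or B5 by $e^{-c_3T}$ for large $V$, with $c_3>0$ independent of $k$.

These bounds multiply over $i$, since different windows are independent. Including the cost of its neighbors, a non-border candidate contributes a factor at most
\[
V^{-d+o(1)}\max\big(V^{-d},e^{-\eta T},e^{-c_3T}\big),
\]
and a border candidate a factor at most $V^{-d+o(1)}$. Sum over the $3^k$ patterns of zero, one or several neighbors, and add the exceptional probability $V^{-3kd+o(1)}$. Since $T$ is of order $\log V$, the first assertion follows for a small $\alpha$ independent of $k$.

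The bounds for B1 and B2 used neither the scores nor $\tau>1$. With $k=1$ they give the last assertion. $\square$

\medskip
\textbf{Proof of Lemma \ref{lem:info}}:

\emph{A chain rule.} Let $Y$ be a Poisson set of positions with a bounded, integrable intensity $\mu$. Let $Z$ be one scan of $Y$ over a bounded Poisson background $\beta\ge\kappa$. Give each object an independent uniform mark in $[0,1]$, and let $Y_u$ consist of those with marks at most $u$. Let $D_y(u)$ be the relative entropy between the laws of $(Y_u,Z)$ with and without an additional unrevealed object at $y$. We claim that
\begin{equation}\label{eq:chain}
I(Y;Z)=\int_0^1\!\!\int D_y(u)\,\mu(y)\,dy\,du .
\end{equation}

Put $\omega=P_D\,g*\mu$ and $\beta_u=\beta+(1-u)\omega$. Given $Y_u$, the density of $Z$ relative to its unconditional law is
\[
M_u=e^{u\int\omega}\,\Lambda_{\beta_u}(Y_u)\prod_{z\in Z}\frac{\beta_u(z)}{\beta_0(z)} .
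\]
We have $M_0=1$ and $I(Y;Z)=\E\log M_1$. Between marks, differentiation of \eqref{eq:lik} gives
\[
\frac{d}{du}\log M_u=\int\omega-\sum_{z\in Z}\frac{\omega(z)}{\beta_u(z)}\,p_u(z),
\]
where $p_u(z)$ is the probability, given $(Y_u,Z)$, that $z$ was not produced by $Y_u$. This derivative is dominated by the integrable variable $\int\omega+\sum_z\omega(z)/\kappa$. Its mean is zero, because the measurements not produced by $Y_u$ have intensity $\beta_u$.

At the mark of an object at $y$, the jump of $\log M_u$ is the log-likelihood ratio for an additional object at $y$. By (F3), the expected sum of the jumps is the right side of \eqref{eq:chain}. The sum is integrable, because $D_y(u)\le B(\kappa)$ as in Proposition \ref{prop:C}, and the negative part of a log-likelihood ratio has mean at most $1/e$ under the alternative. This proves \eqref{eq:chain}.

Write $\mathcal I(\mu)$ for $I(Y;Z)$ when $\beta=\kappa$. By \eqref{eq:chain},
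\begin{equation}\label{eq:lin}
\mathcal I(\mu)\le B(\kappa)\int\mu .
\end{equation}
Moreover, $\mathcal I(\mu+\mu')\le\mathcal I(\mu)+\mathcal I(\mu')$. To see this, apply the chain rule to two independent populations. In each of its two terms, the detections of the other population are independent additions to the scan, and so cannot increase the information.

\emph{A homogeneous cube.} Let $E$ be a cube of side $s$, and let $Y$ be the part in $E$ of a stationary population of density $\rho$. Split the stationary scan $Z$ into clutter, the measurements $Z^{\rm in}$ produced by $Y$, and the measurements $Z^{\rm out}$ produced by the other objects.

In \eqref{eq:chain}, the pair $(Y_u,Z)$ is now a function of a stationary view, so $D_y(u)\le D(u)$. By (F1), $D_y(u)\to D(u)$ as the distance from $y$ to the complement of $E$ grows. Hence
\begin{equation}\label{eq:cube}
I(Y;Z)=(C+o(1))\rho s^d\qquad(s\to\infty).
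\end{equation}
Given $Z^{\rm in}$, the set $Y$ is independent of $(Z,Z^{\rm out})$. Therefore
\begin{align*}
\mathcal I(\rho1_E)&\le I(Y;Z,Z^{\rm out})\\
&\le I(Y;Z)+I(Z^{\rm in};Z^{\rm out}\mid Z).
\end{align*}
The three parts of $Z$ are independent Poisson processes. So, given $Z$, its points choose their parts independently.

The last term is thus the expected sum, over $z\in Z$, of the information between the indicators of $z\in Z^{\rm in}$ and $z\in Z^{\rm out}$. Each summand is at most the entropy of either indicator. Use the second indicator for $z\in E$ and the first for $z\notin E$. The entropy then decays at a Gaussian rate in the distance from $z$ to the boundary of $E$. So the last term is $O(s^{d-1})$, and
\begin{equation}\label{eq:iso}
\mathcal I(\rho1_E)\le(C+o(1))\rho s^d .
\end{equation}

\emph{The scene at time $t$.} We have $I(X;Z_t)=\mathcal I(\rho_t)$, where $\rho_t\le\rho$ has total mass $N$. It equals $\rho$ on $E=[2VT_*,W)^d$, and by \eqref{eq:regime} its mass outside $E$ is $o(N)$. Subadditivity, \eqref{eq:lin} and \eqref{eq:iso} give the upper bound.

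For the lower bound, consider only the information about the positions in $E$, and add independent Poisson measurements to make the scan stationary. Neither step increases the information, and \eqref{eq:cube} applies. $\square$

\end{document}
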